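\documentclass[11pt,a4paper]{article}

\title{Computational thresholds for the likelihood of weak variance alpha-gamma processes and their Ornstein-Uhlenbeck versions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{{\rm d}}
\newcommand{\rmi}{{\rm i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RRR}{\mathcal{R}}
\newcommand{\III}{\mathcal{I}}
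\newcommand{\KKK}{\mathcal{K}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfN}{\mathbf{N}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfnull}{\mathbf{0}}
\newcommand{\bfalpha}{\boldsymbol{\alpha}}
\newcommand{\bfmu}{\boldsymbol{\mu}}
\newcommand{\bfnu}{\boldsymbol{\nu}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bftheta}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\wt}{\widetilde}

\begin{document}
\maketitle

\begin{abstract}
Consider the weak variance alpha-gamma (WVAG) process and the two Ornstein-Uhlenbeck processes which use it as stationary distribution or as driving noise. We ask whether their likelihood functions can be approximated in time polynomial in the dimension $n$. The answer depends on the condition number of the correlation matrix that governs the common jumps. For a WVAG increment whose idiosyncratic time changes have shape $b$, we find an explicit threshold $\kappa_b$, which is finite exactly when $b<1$. Up to $\kappa_b$, the density has a randomised polynomial-time approximation scheme, provided the parameters and data have polynomially bounded scale. Under any larger bound on the condition number, it is NP-hard to approximate the density within a factor $e^{cn}$, for some $c>0$. For both Ornstein-Uhlenbeck processes, this worst-case hardness holds under every bound larger than $1$, whatever the shape parameters, autocorrelation parameter and sampling interval. The data need not be adversarial. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, a sample from the model with independent Brownian components has a likelihood function which is hard at worst-case matrices as $n\to\infty$, with a probability that tends to $1$ with the number of observation times.

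\vspace{0.5em}\noindent{\em Keywords:} L\'evy process, Ornstein-Uhlenbeck process, weak subordination, likelihood inference, log-concavity, NP-hardness.

\vspace{0.5em}\noindent{\em 2020 MSC Subject Classification:} Primary: 62M05, 60G51, 68Q17; Secondary: 60E07, 65C05.
\end{abstract}

\section{Introduction}\label{intro}

Given $\lambda>0$ and an $n$-dimensional L\'evy process $\bfZ$, the stationary solution of
\begin{align}\label{ldoup}
\rmd\bfX(t)=-\lambda\bfX(t)\rmd t+\rmd\bfZ(\lambda t),\quad t\ge0,
\end{align}
is called a \emph{L\'evy-driven Ornstein-Uhlenbeck process (LDOUP)}, with \emph{background driving L\'evy process (BDLP)} $\bfZ$. Lu \cite{Lu22} introduced two such models based on the weak variance alpha-gamma (WVAG) process. In the WVAG-OU process it supplies the stationary distribution, and in the OU-WVAG process it is the BDLP. Both are calibrated by maximum likelihood from observations at times $0,\Delta,\dots,m\Delta$. In this paper, we ask whether these likelihood functions, and that of the WVAG process itself, can be computed when $n$ is large.

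The WVAG process of Buchmann, Lu and Madan \cite{BLM19} is a Brownian motion run with one common and $n$ idiosyncratic gamma time changes. It extends the process of Semeraro \cite{Se08}, where strong subordination requires the Brownian components to be independent. Weak subordination lets them be correlated. Likelihood inference was developed in \cite{BLM19b,MS18} for the WVAG process and in \cite{Lu22} for the two LDOUPs, following the univariate method of Valdivieso, Schoutens and Tuerlinckx \cite{VST09}. Leung and Lu \cite{LL25} have since expressed the cumulant generating function of the OU-WVAG innovation through dilogarithms. The density must still be recovered by Fourier inversion on a grid whose size is exponential in $n$, and the numerical work in \cite{BLM19b,LL25,Lu22} is bivariate. We know of no earlier result on whether this cost can be avoided.

Related questions have been studied for spin systems. Bauerschmidt and Bodineau \cite{BB19} split a multiple of the identity off a Gaussian covariance matrix and use it to smooth the spins, which leaves a log-concave measure under a spectral condition. Bruna and Han \cite{BH24} and Montanari and Wu \cite{MW24} apply this decomposition to posterior sampling. In the other direction, Galanis, Kalavasis and Kandiros \cite{GKK24} proved a conjecture of Kunisky \cite{Ku24} that the Ising model is NP-hard beyond the spectral condition. They use weakly coupled mean-field blocks in a reduction of the type in \cite{SS12}. See \cite{GSV26} for the critical window and \cite{Vu26} for a quantum version. We use both the decomposition and the mean-field blocks.

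These results do not settle our question. The role of the temperature is played here by the common time change, which is not an input but a latent variable integrated over $[0,\infty)$. An algorithm must cope with all of its values, so the worst one has to be identified, and a reduction must force it to take a prescribed value.

To describe the answer, let $R$ be the correlation matrix in the common term of the model, defined in \eqref{stand}, and suppose its condition number is at most $\kappa$. Strong subordination is the case $\kappa=1$. For $0<b<1$, let
\begin{align}\label{kappab}
D_b:=\max_{z\in\RR}\frac{\rmd^2}{\rmd z^2}\log\int_0^\infty y^{b-1}e^{-(y-z)^2/2}\,\rmd y,\qquad \kappa_b:=1+\frac1{D_b},
\end{align}
and for $b\ge1$, let $D_b:=0$ and $\kappa_b:=\infty$. There are three main results.

Firstly, $\kappa_b$ is the exact threshold for a WVAG increment whose idiosyncratic time changes have shape $b$. If $\kappa\le\kappa_b$, the density can be approximated in randomised polynomial time on inputs of polynomially bounded scale (Theorem~\ref{algthm}). If $\kappa>\kappa_b$, it is NP-hard even to say which of two matrices has an exponentially larger likelihood (Theorem~\ref{hardthm}). The formula \eqref{kappab} comes from a monotonicity property of the variance gamma distribution under the heat flow (Theorem~\ref{vgthm}).

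Secondly, mean reversion removes the tractable range. For both the WVAG-OU and OU-WVAG processes, the same worst-case hardness holds for every $\kappa>1$, and for all shape parameters, $\lambda$ and $\Delta$ (Theorem~\ref{hardthm}). The cause is the atom of the innovation in the first model, and its tail in the second.

Thirdly, the hardness occurs for data generated by the model. Take $R$ to be the identity as the true parameter, and let $\kappa$ exceed the threshold. Outside an event whose probability is exponentially small in $m$, no preprocessing of the sample allows its likelihood function to be approximated at all such matrices in time polynomial in $n$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem~\ref{datathm}).

The rest of the paper is arranged as follows. Section~\ref{prelim} puts the three models in a common form. Section~\ref{curvsec} determines how far their idiosyncratic terms are from log-concavity. Section~\ref{compsec} states the complexity results and discusses their scope. Section~\ref{proofs} contains the proofs, and Appendix~\ref{append} states three results that we take from the literature.

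\section{Preliminaries}\label{prelim}

Vectors are rows, $\|\bfx\|_\Gamma^2:=\bfx\Gamma\bfx'$, and $I_n$ is the identity matrix. Inequalities between symmetric matrices refer to the positive semidefinite order. The condition number $\cond(R)$ is the ratio of the largest to the smallest eigenvalue of $R$. Let $\RRR_n(\kappa)$ be the set of $n\times n$ correlation matrices with $\cond(R)\le\kappa$. Their eigenvalues lie in $[1/\kappa,\kappa]$. Let $\varphi_\Gamma$ be the density of $N(\bfnull,\Gamma)$, with $\varphi:=\varphi_1$ and $\varphi_0(x):=0$ for $x\ne0$. Note that $\varphi_t(x)\le1/|x|$ for all $t\ge0$. The gamma distribution with shape $b$ and rate $r$ is $\Gamma(b,r)$.

\subsection{Weak Subordination}

Let $a>0$, $\bfalpha\in(0,1/a)^n$, $\beta_k:=1/\alpha_k-a$, $\bfmu,\bfeta\in\RR^n$, and let $\Sigma$ be an invertible covariance matrix. Put $\bfalpha\diamond\bfmu:=(\alpha_k\mu_k)$ and $\bfalpha\diamond\Sigma:=((\alpha_k\wedge\alpha_l)\Sigma_{kl})$. By \cite{BLM19}, $\bfW\sim WVAG^n(a,\bfalpha,\bfmu,\Sigma,\bfeta)$ is the L\'evy process with characteristic exponent
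\begin{align*}
\Psi_\bfW(\bftheta)={}&\rmi\langle\bfeta,\bftheta\rangle-a\log\Big(1-\rmi\langle\bfalpha\diamond\bfmu,\bftheta\rangle+\tfrac12\|\bftheta\|^2_{\bfalpha\diamond\Sigma}\Big)\\
&-\sum_{k=1}^n\beta_k\log\Big(1-\rmi\alpha_k\mu_k\theta_k+\tfrac12\alpha_k\Sigma_{kk}\theta_k^2\Big).
\end{align*}
Define
\begin{align}\label{stand}
\sigma_k:=\sqrt{\alpha_k\Sigma_{kk}},\qquad\nu_k:=\frac{\alpha_k\mu_k}{\sigma_k},\qquad R_{kl}:=\frac{(\alpha_k\wedge\alpha_l)\Sigma_{kl}}{\sigma_k\sigma_l}.
\end{align}
Then $R$ is an invertible correlation matrix, and $R=I_n$ if and only if $\Sigma$ is diagonal. Comparing characteristic functions, the \emph{standardised increment} $((W_k(\Delta)-\eta_k\Delta)/\sigma_k)_{k\le n}$ has the law of
\begin{align}\label{normalform}
T\bfnu+\sqrt T\,\bfN_R+\bfY,\qquad Y_k:=\nu_kS_k+\sqrt{S_k}\,N_k,
\end{align}
where $T\sim\Gamma(a\Delta,1)$, $S_k\sim\Gamma(\beta_k\Delta,1)$, $\bfN_R\sim N(\bfnull,R)$ and $N_k\sim N(0,1)$ are independent. We call $T$ the \emph{common time change} and $Y_k$ the \emph{idiosyncratic term}.

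\subsection{L\'evy-Driven Ornstein-Uhlenbeck Processes}

The WVAG-OU process is the LDOUP whose stationary distribution is the law of $\bfW(1)$, with $\bfmu=\bfnull$. The OU-WVAG process is the LDOUP with BDLP $\bfW$. In each case, the \emph{residuals}
\begin{align*}
\bfx_0:=\bfX(0),\qquad\bfx_j:=e^{\lambda\Delta}\bfX(j\Delta)-\bfX((j-1)\Delta),\quad j=1,\dots,m,
\end{align*}
are independent, and $\bfx_1,\dots,\bfx_m$ are copies of the innovation $\bfZ^*(\Delta):=\int_0^{\lambda\Delta}e^s\,\rmd\bfZ(s)$. For the WVAG process, the residuals $\bfx_1,\dots,\bfx_m$ are its increments.

We prove the lower bounds for a subfamily in which only $R$ varies, so they also hold for the full models.

\begin{definition}
Fix $a,\beta,\lambda,\Delta>0$. The \emph{symmetric submodel} of each of the three processes has $\alpha_k=1/(a+\beta)$ for all $k$, $\bfmu=\bfeta=\bfnull$ and $\Sigma=(a+\beta)R$, where $R$ is an invertible correlation matrix.
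\end{definition}

The characteristic exponents in \cite[Sections 3 and 4]{Lu22} show that every residual in a symmetric submodel has the form \eqref{normalform} with $\bfnu=\bfnull$, where now
\begin{align*}
\EE[e^{-uT}]=e^{-a\psi(u)},\qquad\EE[e^{-uS_k}]=e^{-\beta\psi(u)},\quad u\ge0,
\end{align*}
and $\psi(u)$ is given in Table~\ref{psitable}. Each $\psi$ is the Laplace exponent of a driftless subordinator with finite mean and strictly positive L\'evy density. Hence $T$ and $S_k$ have finite mean and support $[0,\infty)$ (see \cite[Section 24]{Sa99}). We write $S,Y$ for $S_1,Y_1$, and $\pi$ for the law of $T$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
{\bf Process}&$\bfx_0$&$\bfx_1,\dots,\bfx_m$\\\hline
WVAG&--&$\Delta\log(1+u)$\\
WVAG-OU&$\log(1+u)$&$\log(1+e^{2\lambda\Delta}u)-\log(1+u)$\\
OU-WVAG&$\int_0^\infty\log(1+e^{-2s}u)\,\rmd s$&$\int_0^{\lambda\Delta}\log(1+e^{2s}u)\,\rmd s$\\\hline
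\end{tabular}
\caption{The Laplace exponent $\psi(u)$ for each residual.}\label{psitable}
\end{table}

\subsection{Likelihood Function}\label{liksec}

For a random vector $\bfY$ and a positive definite matrix $\Gamma$, let
\begin{align*}
Q(\Gamma,\bfx):=\EE[\varphi_\Gamma(\bfx-\bfY)].
\end{align*}
For a random variable $Y$ and $t>0$, let $f_t(x):=\EE[\varphi_t(x-Y)]$. In a symmetric submodel, $f_t(x)=\EE[\varphi_{t+S}(x)]$. This also defines $f_0(x)$ for $x\ne0$, and we put $Q(0,\bfx):=\prod_kf_0(x_k)$. At a point $\bfx$ with no zero component, a residual has density
\begin{align}\label{density}
p_R(\bfx)=\int_{[0,\infty)}Q(tR,\bfx)\,\pi(\rmd t).
\end{align}
Only the WVAG-OU innovation has zero components with positive probability. Its density is taken with respect to $(\mathcal L+\delta_0)^{\otimes n}$, where $\mathcal L$ is Lebesgue measure, as in \cite{Lu22} for $n=2$. A zero component requires $T=0$, so at such a point the density is positive and does not depend on $R$.

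Up to a factor not depending on $R$, the likelihood function $L_n(R)$ of a symmetric submodel is the product of the densities of the residuals. For $R=I_n$, \eqref{density} is the univariate integral $\int\prod_kf_t(x_k)\,\pi(\rmd t)$, in any dimension.

\section{Curvature of the Idiosyncratic Term}\label{curvsec}

Both the algorithm and the lower bounds are governed by one function of the law of $Y$.

\begin{definition}
The \emph{curvature} of a random variable $Y$ is
\begin{align*}
D(t):=t\sup_{x\in\RR}(\log f_t)''(x),\quad t>0.
\end{align*}
\end{definition}

For $N\sim N(0,1)$ independent of $Y$, differentiation gives
\begin{align}\label{tweedie}
t(\log f_t)''(x)=t^{-1}\Var(Y\mid Y+\sqrt tN=x)-1\ge-1,
\end{align}
so $t(1+D(t))$ is the susceptibility used in \cite{BH24}. An exponential tilt of $Y$ translates $\log f_t$ and adds an affine function, and therefore leaves $D$ unchanged. The curvature of $cY$ is $t\mapsto D(t/c^2)$.

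\subsection{WVAG Process}

\begin{theorem}\label{vgthm}
Let $Y=\nu S+\sqrt SN$, where $\nu\in\RR$, and $S\sim\Gamma(b,1)$ and $N\sim N(0,1)$ are independent.
\begin{enumerate}[(i)]
\item If $b\ge1$, then $D(t)\le0$ for all $t>0$.
\item If $0<b<1$, then $D$ is positive and strictly increasing, and $\lim_{t\to\infty}D(t)=D_b\in(0,\infty)$, where $D_b$ is given in \eqref{kappab}.
\end{enumerate}
\end{theorem}

Thus, although the density of $Y$ has a pole or cusp at the origin when $b<1$, the largest curvature is found under heavy smoothing. It is the curvature of a one-sided power function.

\begin{remark}
We have $\kappa_b\to1$ as $b\to0$. To see this, let $e(z)$ be the mean of the density proportional to $y^{b-1}\varphi(y-z)$ on $(0,\infty)$. Integration by parts shows that its variance is $b+e(z)(z-e(z))$. For fixed $z_0>0$, $e(z_0)\to0$ as $b\to0$, while for fixed $b$, $e(z)/z\to1$ as $z\to\infty$. So for small $b$, some $z>z_0$ has $e(z)=z/2$, which gives $1+D_b\ge z_0^2/4$. As an indication of size, numerical evaluation of \eqref{kappab} gives $\kappa_{1/2}\approx10.5$.\qed
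\end{remark}

\subsection{WVAG-OU and OU-WVAG Processes}

\begin{theorem}\label{outhm}
Let $a,\beta,\lambda,\Delta>0$, and let $Y$ be the idiosyncratic term of $\bfZ^*(\Delta)$ in the symmetric submodel.
\begin{enumerate}[(i)]
\item For the WVAG-OU process, $D(t)\to\infty$ as $t\to0$.
\item For the OU-WVAG process, $D(t)\to\infty$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) is due to the atom of $Y$ at $0$. In Part (ii), $Y$ has a density, which has many derivatives when $\beta\lambda\Delta$ is large. However, averaging over the jump times changes the tail of the L\'evy density from order $e^{-ry}/y$ to order $e^{-ry}/y^2$. The critical exponential moment is then finite, and the law tilted by $e^{ry}$, seen on a large scale, resembles an atom with a thin tail.\qed
\end{remark}

\section{Complexity of the Likelihood Function}\label{compsec}

\subsection{Approximation}

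The positive result allows skewness and unequal shape parameters.

\begin{theorem}\label{algthm}
Let $\bfW\sim WVAG^n(a,\bfalpha,\bfmu,\Sigma,\bfeta)$ with $\Sigma$ invertible, and suppose that
\begin{align*}
\cond(R)\le\min_{k\le n}\kappa_{\beta_k\Delta}.
\end{align*}
Let $\bfx\in\RR^n$, $\eps\in(0,1)$ and $B\ge2$, where $n$, $1/\eps$, $\cond(R)$ and all $|\nu_k|$ are at most $B$, and $a\Delta$, $\beta_k\Delta$ and $|x_k|$ lie in $[1/B,B]$ for all $k$. There is a randomised algorithm which, with probability at least $3/4$, returns the density of the standardised increment at $\bfx$ with relative error at most $\eps$. Its running time is polynomial in $B$ and the length of the input.
\end{theorem}

The first condition is void when $\beta_k\Delta\ge1$ for all $k$.

\subsection{Hardness}

In a symmetric submodel, define
\begin{align*}
\kappa_*:=\begin{cases}\kappa_{\beta\Delta}&\text{for the WVAG process},\\1&\text{for the WVAG-OU and OU-WVAG processes}.\end{cases}
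\end{align*}
We consider the simplest task in likelihood inference, choosing between two parameter values whose likelihoods are far apart.

\begin{definition}
Let $\kappa>1$, $c>0$, and let $L$ be a positive function on $\RRR_n(\kappa)$. The \emph{$(\kappa,c)$-comparison problem} for $L$ is to decide, given rational matrices $R_1,R_2\in\RRR_n(\kappa)$ with $|\log L(R_1)-\log L(R_2)|\ge cn$, which of $L(R_1)$ and $L(R_2)$ is larger.
\end{definition}

An approximation of $L$ within a factor $e^{cn/3}$ solves this problem.

\begin{theorem}\label{hardthm}
Fix $a,\beta,\lambda,\Delta>0$ and one of the three symmetric submodels. Let $p_R$ be the density of its increment or innovation, and let $\kappa_*<\kappa<\infty$. There are $c>0$ and a finite set $\mathcal X$ of nonzero rationals such that the $(\kappa,c)$-comparison problem for $R\mapsto p_R(\bfx)$, with $n$ and $\bfx\in\mathcal X^n$ part of the input, is NP-hard.
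\end{theorem}

\begin{remark}
These instances satisfy the bounds involving $B$ in Theorem~\ref{algthm}, with $B=O(n)$. So for the WVAG process the two theorems cover every $\kappa$, including the critical value. If $(a,\beta)$ is replaced by $(a/\lambda,\beta/\lambda)$ and $\lambda\to0$, the OU-WVAG innovation converges in law to the WVAG increment. When $\beta\Delta\ge1$, the threshold is therefore $\infty$ in the limit but $1$ for every $\lambda>0$.\qed
\end{remark}

When the common time change is a constant, the reduction works for any idiosyncratic law.

\begin{proposition}\label{genprop}
Let $Y_1,Y_2,\dots$ be iid with an arbitrary law, and let $t>0$ and $\kappa>1$ satisfy $(\kappa-1)D(t)>1$. There are $c>0$ and a rational $x$ such that the $(\kappa,c)$-comparison problem for $R\mapsto Q(tR,(x,\dots,x))$ is NP-hard.
\end{proposition}

\begin{remark}
For a covariance matrix with spectrum in $[t,\kappa t]$, the log-concavity criterion of \cite{BB19,BH24} reads $(\kappa-1)D(t)<1$. The matrices $R$ in our reduction have smallest eigenvalue as close to $1$ as desired, so this criterion marks the onset of worst-case hardness for every law. If $Y$ is uniform on $\{-1,1\}$, then $D(t)=1/t-1$ and the hypothesis becomes $1/t-1/(\kappa t)>1$, which is the spectral condition in \cite{GKK24}.\qed
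\end{remark}

\subsection{Data Generated by the Model}

Now let the data come from a symmetric submodel with true parameter $R=I_n$. All dimensions can be realised together, by taking the first $n$ components of the residuals
\begin{align}\label{data}
x_{jk}=\sqrt{T_j}\,N_{jk}+Y_{jk},\quad k\in\NN,
\end{align}
where the common time changes $T_j$, standard normal variables $N_{jk}$ and idiosyncratic terms $Y_{jk}$ are all independent.

\begin{theorem}\label{datathm}
In the setting of Theorem~\ref{hardthm}, let $T$ and $D$ belong to the increment or innovation. Then
\begin{align*}
\rho:=\PP\big(T>0,\ (\kappa-1)D(T)>1\big)>0.
\end{align*}
Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and fix $m\ge1$. With probability at least $1-(1-\rho)^m$, the data \eqref{data} have the following property. For some $c>0$ depending on the data, no family of polynomial-size circuits solves the $(\kappa,c)$-comparison problem for the likelihood functions $L_n$, $n\ge2$.
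\end{theorem}

The circuits take only $R_1$ and $R_2$ as input, and they may depend on the data in any way.

\subsection{Discussion}

Weak subordination adds Brownian correlation to the model without complicating its characteristic function. Our results show that it does change the complexity of the likelihood function. In particular, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no general replacement for Fourier inversion evaluates the WVAG-OU or OU-WVAG likelihood in polynomial time, even for nearly independent Brownian components.

The results have some limits. All lower bounds are worst-case in $R$, and in Theorem~\ref{datathm} the hard matrices depend on the data, with $m$ fixed as $n$ grows. We make no claim about evaluating the likelihood at the true parameter, or about finding its maximiser over the whole parameter space. For $\kappa$ near $\kappa_*$, the hard observations have an unusually small or large common time change, so $\rho$ and $c$ may be very small. We have not optimised the polynomial in Theorem~\ref{algthm}. Lastly, every parameter of these models appears in some bivariate marginal, so calibration by pairwise likelihoods is not affected by the lower bounds.

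\section{Proofs}\label{proofs}

The letters $c$ and $C$ denote positive constants which may change between occurrences.

\subsection{Useful Lemmas}

If $\Gamma/\kappa\le\wt\Gamma\le\kappa\Gamma$ are positive definite $n\times n$ matrices, then comparing exponents and determinants gives
\begin{align}\label{sandwich}
\kappa^{-n}\varphi_{\Gamma/\kappa}\le\varphi_{\wt\Gamma}\le\kappa^n\varphi_{\kappa\Gamma}.
\end{align}
The first lemma is a finer comparison.

\begin{lemma}\label{stablem}
Let $\bfY$ be any $n$-dimensional random vector and $\delta\in(0,1]$. Suppose that $\Gamma_1,\Gamma_2$ are positive definite, $\Gamma_1\le(1+\delta)\Gamma_2$, $\Gamma_2\le(1+\delta)\Gamma_1$ and $\|\bfx_1-\bfx_2\|^2_{\Gamma_i^{-1}}\le\delta^2n$ for $i=1,2$. Put $q_i:=\|\bfx_i-\bfY\|^2_{\Gamma_i^{-1}}$ and $\EEE_i:=-\log\EE[e^{-q_i/2}]$. Then
\begin{align*}
|\log Q(\Gamma_1,\bfx_1)-\log Q(\Gamma_2,\bfx_2)|\le3\delta\,(n+\max(\EEE_1,\EEE_2)).
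\end{align*}
\end{lemma}

\begin{proof}
By the triangle and Cauchy-Schwarz inequalities,
\begin{align*}
q_2\le(1+\delta)(\sqrt{q_1}+\delta\sqrt n)^2\le(1+\delta)^2(q_1+\delta n)\le(1+3\delta)q_1+4\delta n.
\end{align*}
Jensen's inequality gives $\EEE_2\le(1+3\delta)\EEE_1+2\delta n$, and the indices can be exchanged. It remains to note that $\log Q(\Gamma_i,\bfx_i)=-\EEE_i-\frac12\log\det(2\pi\Gamma_i)$ and $|\log\det\Gamma_1-\log\det\Gamma_2|\le\delta n$.
\end{proof}

Next, we encode a graph in a correlation matrix, adapting the mean-field blocks of \cite{GKK24}. Let $G$ be a graph with $d$ vertices, maximum degree at most $3$, edge set $E$ and adjacency matrix $A_G$. Define
\begin{align*}
\val(G):=\max_{s\in\{-1,1\}^d}\Big(-\sum_{uv\in E}s_us_v\Big),
\end{align*}
which is twice the size of a maximum cut minus $|E|$. For rational $\tau>0$, small rational $\eps>0$ and $M\in\NN$, put $N:=2dM$ and
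\begin{align*}
J:=A_G\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad C_G:=(\tau^{-1}I_{2d}+\eps J)^{-1},\qquad\Gamma_G:=I_N+\frac1MC_G\otimes\mathbf 1_M,
\end{align*}
where $\mathbf 1_M$ is the $M\times M$ matrix of ones. Let $R_G$ be $\Gamma_G$ with its diagonal entries replaced by $1$. For fixed $\tau,\eps,M$, this rational matrix is computable from $G$ in polynomial time.

\begin{lemma}\label{gadgetlem}
Let $Y_1,Y_2,\dots$ be iid, $t_*>0$, $x_*\in\RR$ and $0<\tau<\kappa-1$. Let $U^*$ be the maximum of
\begin{align*}
U(y):=\log f_{t_*}(x_*-y)-\frac{y^2}{2t_*\tau},\quad y\in\RR,
\end{align*}
and let $w$ be the diameter of its set of maximisers.
\begin{enumerate}[(i)]
\item If $\tau D(t_*)>1$, then $x_*$ can be chosen so that $w>0$.
\item Let $\gamma>0$. For every sufficiently small $\eps>0$, there are $M_0$ and $\delta\in(0,t_*)$ such that for all $M\ge M_0$ and all $G$, we have $R_G\in\RRR_N(\kappa)$ and
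\begin{align*}
\bigg|\frac1N\log Q(tR_G,\bfx)-U^*-\frac{\eps w^2}{2t_*}\,\frac{\val(G)}d\bigg|\le\gamma\eps
\end{align*}
whenever $|t-t_*|\le\delta$ and $\bfx\in[x_*-\delta,x_*+\delta]^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $f_{t_*}$ is bounded, $U$ tends to $-\infty$ at least quadratically, and its set $\mathcal M$ of maximisers is nonempty and compact.

\textit{(i).} With $z=x_*-y$, maximising $U$ means maximising $x_*z/(t_*\tau)-g(z)$, where $g(z):=z^2/(2t_*\tau)-\log f_{t_*}(z)$. The function $g$ is superlinear, and it is not convex because $\tau D(t_*)>1$. So some line lying below its graph touches the graph twice. Take $x_*/(t_*\tau)$ to be the slope of that line.

\textit{(ii).} No constant below depends on $G$, $\eps$, $M$ or $\delta$. The absolute row sums of $J$ are at most $6$. Fix $\tau_1\in(\tau,\kappa-1)$. For small $\eps$, the spectrum of $C_G$ lies in $[\tau/2,\tau_1]$, so
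\begin{align}\label{spec}
I_N\le\Gamma_G\le(1+\tau_1)I_N,\qquad(1-\tau_1/M)\Gamma_G\le R_G\le\Gamma_G.
\end{align}
Hence $R_G\in\RRR_N(\kappa)$ for large $M$.

A $N(\bfnull,t_*\Gamma_G)$ vector is the sum of a $N(\bfnull,t_*I_N)$ vector and an independent vector which is constant on each of $2d$ blocks of length $M$, with block values distributed as $N(\bfnull,t_*C_G/M)$. Thus, with $\bfx_*:=(x_*,\dots,x_*)$,
\begin{align}\label{laplace}
Q(t_*\Gamma_G,\bfx_*)=\frac{M^d}{\sqrt{\det(2\pi t_*C_G)}}\int_{\RR^{2d}}e^{MH(\bfy)}\,\rmd\bfy,
\end{align}
where
\begin{align*}
H(\bfy):=\sum_{i=1}^{2d}\log f_{t_*}(x_*-y_i)-\frac{\|\bfy\|^2_{C_G^{-1}}}{2t_*}=\sum_{i=1}^{2d}U(y_i)-\frac\eps{2t_*}\bfy J\bfy'.
\end{align*}

We first find $H^*:=\max H$. Each vertex $v$ has two coordinates, and if $s_v$ is their difference, then $\bfy J\bfy'=2\sum_{uv\in E}s_us_v$. For $\bfy\in\mathcal M^{2d}$, each $s_v$ lies in $[-w,w]$ and can take both endpoints. As the sum is affine in each $s_v$, the maximum of $H$ over $\mathcal M^{2d}$ is
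\begin{align*}
H_0:=2dU^*+\eps w^2\val(G)/t_*.
\end{align*}
For general $\bfy$, let $\bar y_i$ be a point of $\mathcal M$ nearest to $y_i$, and $e_i:=|y_i-\bar y_i|$. Then $|\bfy J\bfy'-\bar\bfy J\bar\bfy'|\le C\sum_i(e_i+e_i^2)$. For each $\omega\in(0,1)$, there is $c_\omega>0$ such that $U^*-U(y_i)\ge c_\omega(e_i+e_i^2)$ when $e_i\ge\omega$. For $\eps$ small in terms of $\omega$, such coordinates lose more in $U$ than they gain in the interaction, so
\begin{align}\label{hstar}
H_0\le H^*\le H_0+C\eps\omega d.
\end{align}

Now use $e^{MH}\le e^{(M-1)H^*}e^H$ in \eqref{laplace} for an upper bound. For a lower bound, \eqref{tweedie} shows that the Hessian of $H$ is at least $-(I_{2d}+C_G^{-1})/t_*$, and we expand around a maximiser. This gives
\begin{align*}
\det(I_{2d}+C_G)^{-1/2}e^{MH^*}\le Q(t_*\Gamma_G,\bfx_*)\le M^de^{(M-1)H^*}(\sup f_{t_*})^{2d}.
\end{align*}
Since $\det(I_{2d}+C_G)\le\kappa^{2d}$ and $|H^*|\le Cd$, for $M\ge2$ we get
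\begin{align}\label{lapbound}
\bigg|\frac1N\log Q(t_*\Gamma_G,\bfx_*)-\frac{H^*}{2d}\bigg|\le\frac{C\log M}M.
\end{align}

Finally, by \eqref{spec}, Lemma~\ref{stablem} applies to $(t_*\Gamma_G,\bfx_*)$ and $(tR_G,\bfx)$, with $C(\delta+1/M)$ in place of $\delta$. Restricting each $Y_k$ to a bounded interval of positive probability shows that $\EEE_1,\EEE_2\le CN$. So the two values of $N^{-1}\log Q$ differ by at most $C(\delta+1/M)$. Combine this with \eqref{hstar} and \eqref{lapbound}, choosing $\omega$, then $\eps$, and then $M_0$ and $\delta$.
\end{proof}

The last lemma uses the remaining components of an observation to fix the common time change. It applies to each residual in Table~\ref{psitable}. For $0<\delta<t_*$, say that a sequence $(x_k)$ of nonzero reals \emph{locates $t_*$ within $\delta$} if, for some $c_0>0$ and all large $n$,
\begin{align}\label{locate}
\sup_{t\ge0,\,|t-t_*|\ge\delta}\ \prod_{k=1}^n\frac{f_t(x_k)}{f_{t_*}(x_k)}\le e^{-c_0n}.
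\end{align}

\begin{lemma}\label{pinlem}
Let $0<\delta<t_*$, and let $\III\subset\RR\setminus\{0\}$ be a compact interval with nonempty interior.
\begin{enumerate}[(i)]
\item An iid sequence with density $f_{t_*}$ almost surely locates $t_*$ within $\delta$. So does some periodic sequence of nonzero rationals with a term in $\III$.
\item Let $(x_k)$ locate $t_*$ within $\delta$, and let $\kappa>1$. There is $K$ such that the following holds whenever $N\ge1$ and $n\ge KN$. Let $\KKK$ be a set of $N$ indices $k\le n$ with $x_k\in\III$. Let $R$ equal $\wt R\in\RRR_N(\kappa)$ on $\KKK\times\KKK$, and agree with $I_n$ elsewhere. Then
\begin{align*}
\frac12\,p_R(\bfx)\le\int_{|t-t_*|<\delta}Q\big(t\wt R,(x_k)_{k\in\KKK}\big)\prod_{k\le n,\,k\notin\KKK}f_t(x_k)\,\pi(\rmd t)\le p_R(\bfx),
\end{align*}
where $\bfx=(x_1,\dots,x_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $f_\infty:=0$, dominated convergence shows that $f_t(x)$ is continuous on $[0,\infty]\times(\RR\setminus\{0\})$. It is at most $1/|x|$, and positive for $t<\infty$.

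\textit{(i).} We follow Wald's consistency argument \cite{Wa49}. Let $X$ have density $f_{t_*}$, and put $g_t:=\log(f_t/f_{t_*})$. Then $g_t(x)\le-\log|x|+C(1+x^2)$, which is integrable under $f_{t_*}$. For $t\ne t_*$, $f_t$ either has mass less than $1$ or is a probability density with a different variance, so $\EE[g_t(X)]<0$. By monotone convergence, $t$ has a neighbourhood in $[0,\infty]$ over which the supremum of $g_s(X)$ has negative expectation. Finitely many such neighbourhoods cover $[0,\infty]\setminus(t_*-\delta,t_*+\delta)$, and the strong law of large numbers gives \eqref{locate}.

For the second claim, take an initial segment of such a sequence which has a term in the interior of $\III$, and for which the supremum in \eqref{locate} is less than $1$. By continuity and compactness, both properties survive a small perturbation to rational values. Repeat this segment periodically.

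\textit{(ii).} The integrand in the statement is $Q(tR,\bfx)$. Write it as $\Lambda_t\prod_{k\le n}f_t(x_k)$, where $\Lambda_0=1$. For $t>0$, condition on the $S_k$ and apply \eqref{sandwich} to $t\wt R+\diag(S_k)$ and $\diag(t+S_k)$. This gives
\begin{align*}
\kappa^{-N/2}\prod_{k\in\KKK}\frac{f_t(\sqrt\kappa\,x_k)}{f_t(x_k)}\le\Lambda_t\le\kappa^{N/2}\prod_{k\in\KKK}\frac{f_t(x_k/\sqrt\kappa)}{f_t(x_k)}.
\end{align*}
Each ratio is bounded above and away from $0$, uniformly in $t$ and $x_k\in\III$. For $t\le1$, this follows from continuity and positivity, and for $t\ge1$, from $e^{-x^2/2}f_t(0)\le f_t(x)\le f_t(0)$. Hence $e^{-CN}\le\Lambda_t\le e^{CN}$.

Let $F:=\prod_{k\le n}f_{t_*}(x_k)$. By \eqref{locate}, the range $|t-t_*|\ge\delta$ contributes at most $e^{CN-c_0n}F$ to \eqref{density}. Choose $t_1\in(t_*,t_*+\delta)$ with $\log(t_1/t_*)\le c_0$. Since $f_t\ge\sqrt{t_*/t}\,f_{t_*}$ for $t\ge t_*$, the range $[t_*,t_1]$ contributes at least $e^{-CN-c_0n/2}\pi([t_*,t_1])F$. As $\pi$ has full support, the second contribution exceeds the first when $K$ is large.
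\end{proof}

\subsection{Proofs for Section~\ref{curvsec}}

\begin{proof}[Proof of Theorem~\ref{vgthm}]
The moment generating function of $Y$ is $(1-\nu\theta-\theta^2/2)^{-b}$. So $Y$ is an exponential tilt of the difference of two independent $\Gamma(b,\sqrt{2+\nu^2})$ variables. If $b\ge1$, these have log-concave densities, and convolution preserves log-concavity, which gives (i).

Let $b<1$. By tilting and scaling, $D(t)=V(\sqrt{(2+\nu^2)t})$, where $V(r)$ is the curvature at time $1$ of $G_+-G_-$, for independent $G_\pm\sim\Gamma(b,r)$. From now on, $Y=G_+-G_-$ and $u:=(\log f_1)'$, so that $V(r)=\sup_xu'(x)$. The density of $Y$ is
\begin{align*}
f_0(y)\propto e^{-r|y|}h_r(|y|),\qquad h_r(y):=\EE\big[(y+G/(2r))^{b-1}\big],\quad G\sim\Gamma(b,1).
\end{align*}
On $(0,\infty)$, $h_r$ is decreasing and log-convex, and $y^{1-b}h_r(y)$ increases to $1$. In particular, $f_0$ and $f_1$ are symmetric and unimodal.

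\textit{Step 1: $V$ is positive and continuous, with limit $D_b$.} By \eqref{tweedie}, $1+u'(x)$ is the variance of the density proportional to
\begin{align}\label{post}
h_r(|y|)\,e^{-2r\max(-y,0)}\,\varphi(y-z),\qquad z:=x-r.
\end{align}
Call this variance $v(z,r)$. For $r=\infty$, read \eqref{post} as $y^{b-1}\varphi(y-z)$ on $(0,\infty)$, so that $v(z,\infty)-1$ is the function maximised in \eqref{kappab}. If $-r\le z\le0$, then \eqref{post} is $\varphi(y)$ times a function which decreases in $|y|$ on each half-line. Its second moment is then at most $1$, so $v\le1$. By dominated convergence, $v$ is continuous on $[0,\infty)\times(0,\infty]$.

For $z>0$, the ratio $h_r(|y|)/h_r(z)$ lies between $1$ and $(z/|y|)^{1-b}$. So after division by $h_r(z)$, the integrals of \eqref{post} against $1$, $y-z$ and $(y-z)^2$ tend to $1$, $0$ and $1$ as $z\to\infty$, uniformly in $r$. Thus $v(z,r)\to1$ uniformly in $r$. Also, for each $r$, the total mass of \eqref{post} is asymptotic to $z^{b-1}$, so it is not a log-concave function of $z$. The second derivative of its logarithm is $v-1$, which is therefore positive somewhere. Since $u'$ is even, it follows that $V(r)=\max_{z\ge0}v(z,r)-1$. This is positive, finite and continuous on $(0,\infty]$, and $V(\infty)=D_b$.

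Now fix $r<\infty$, and let $x_0>0$ maximise $u'$. Then $u'(x_0)>0$ and $u''(x_0)=0$. We show that $\partial_ru'(x_0)>0$. This implies that the maximum of $V$ over an interval $[r_1,r_2]$ can only be attained at $r_2$, so $V$ is strictly increasing.

\textit{Step 2: $u(x)\ge u(x_0)$ for $x\ge x_0$.} Let $u_0:=u(x_0)\le0$ and $\wt f:=\min(f_0,A)$ for $A>0$. This function is absolutely continuous. For some $y_0\ge0$, it is nondecreasing on $(-\infty,y_0)$ and log-convex on $(y_0,\infty)$. So $\wt f'-u_0\wt f$ is nonnegative on the first interval and can only pass from negative to positive on the second, giving at most two sign changes. By Lemma~\ref{vdlem} and letting $A\to\infty$, the same holds for $f_1'-u_0f_1=(u-u_0)f_1$. This function is positive somewhere on $(-\infty,0)$, negative just to the left of $x_0$, and positive just to the right. So it cannot be negative on $(x_0,\infty)$.

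\textit{Step 3: the sign of $\partial_ru'(x_0)$.} Let $g_\pm(x):=\EE[G_\pm\mid Y+N=x]$. Given $Y+N=x$, the density of $(G_+,G_-)$ at $(s_1,s_2)$ is proportional to
\begin{align*}
(s_1s_2)^{b-1}\exp\big(-r(s_1+s_2)+x(s_1-s_2)-(s_1-s_2)^2/2\big).
\end{align*}
Differentiating the logarithm of its normalising constant in $x$ and $r$ gives
\begin{align}\label{drv}
g_+-g_-=x+u,\qquad\partial_ru'=-(g_++g_-)''.
\end{align}
Size-biasing a gamma variable adds an independent exponential variable, so $f_1(x)g_\pm(x)=b\int_0^\infty e^{-rs}f_1(x\mp s)\,\rmd s$. Hence
\begin{align}\label{gode}
g_\pm'+(u\pm r)g_\pm=\pm b.
\end{align}
With $k(s):=(s^2-r^2)^be^{-s^2/2}$, define
\begin{align*}
\chi(x):=\int_r^\infty e^{-sx}k(s)\,\rmd s,\qquad\chi_\pm(x):=\int_r^\infty\frac{e^{-sx}k(s)}{s\pm r}\,\rmd s.
\end{align*}
Then $\chi>0$ and $\chi_->\chi_+>0$. Differentiation, and integration by parts with $k(r)=0$, give
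\begin{align*}
\chi_\pm'=-\chi\pm r\chi_\pm,\qquad\chi'=x\chi-b(\chi_++\chi_-).
\end{align*}
For $j=0,1,2$, put $E_j:=f_1\cdot(\chi_-g_-^{(j)}-\chi_+g_+^{(j)})$. Then
\begin{align*}
\frac{E_j'}{f_1}=\chi\,(x+u)^{(j)}+\chi_-\big(g_-^{(j+1)}+(u-r)g_-^{(j)}\big)-\chi_+\big(g_+^{(j+1)}+(u+r)g_+^{(j)}\big).
\end{align*}
Each $E_j$ vanishes at $+\infty$. Indeed, $u'$ is bounded, and $0\le g_-\le b/r$ on $[0,\infty)$ by unimodality. So \eqref{drv} and \eqref{gode} show that $g_\pm^{(j)}$ grows at most polynomially, while $\chi$ and $\chi_\pm$ are $O(e^{-rx})$. Using \eqref{gode} and its first two derivatives, we obtain in turn
\begin{align*}
E_0'&=f_1\cdot\big((x+u)\chi-b(\chi_++\chi_-)\big)=(f_1\chi)',&&\text{so }E_0=f_1\chi,\\
E_1'&=(1+u')f_1\chi-u'E_0=f_1\chi,&&\text{so }E_1(x)=-\int_x^\infty f_1\chi\,\rmd y,\\
E_2'&=u''f_1\chi-u''E_0-2u'E_1=-2u'E_1.
\end{align*}
By Fubini's theorem and Step 2,
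\begin{align*}
E_2(x_0)=-2\int_{x_0}^\infty(u(y)-u(x_0))f_1(y)\chi(y)\,\rmd y<0.
\end{align*}
Since $u''(x_0)=0$, we have $g_+''(x_0)=g_-''(x_0)$, so $E_2=f_1\cdot(\chi_--\chi_+)g_+''$ at $x_0$. Thus $g_\pm''(x_0)<0$, and \eqref{drv} gives $\partial_ru'(x_0)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{outhm}]
Let $g(y):=\EE[\varphi(y-Y/\sqrt t)]$. Since $(\log g)''\le D(t)$,
\begin{align*}
D(t)\ge\log\frac{g(z-1)g(z+1)}{g(z)^2},\quad z\in\RR.
\end{align*}
Put $\eps:=\sqrt t$ in (i) and $\eps:=1/\sqrt t$ in (ii). For small $\eps$, define $z>0$ by $\varphi(z)=\eps$, so that $z\to\infty$ as $\eps\to0$. It suffices to show, for $Y$ or an exponential tilt of it, that
\begin{align}\label{three}
g(z-1)\ge c\varphi(z-1),\qquad g(z)\le C\eps z^3,\qquad g(z+1)\ge c\eps z^{-2}.
\end{align}
Indeed, $\varphi(z-1)=\eps e^{z-1/2}$, so \eqref{three} gives $D(t)\ge z-8\log z-C$.

\textit{(i).} Here $S$ has L\'evy density $\beta(\exp(-e^{-2\lambda\Delta}s)-e^{-s})/s$, which is bounded and integrable. So $S$ is compound Poisson, with an atom at $0$ and a bounded density on $(0,\infty)$. We have
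\begin{align*}
g(y)=\PP(S=0)\varphi(y)+\eps\,\EE[\varphi_{t+S}(\eps y);S>0].
\end{align*}
The last expectation is at most $\EE[S^{-1/2};S>0]<\infty$, and it is bounded away from $0$ for $t\le1$ and $|\eps y|\le1$. This gives \eqref{three}.

\textit{(ii).} Let $r:=\sqrt2e^{-\lambda\Delta}$. By Table~\ref{psitable}, $Y$ is the absolutely convergent sum of the points of a Poisson process with intensity $\beta|y|^{-1}\int_0^{\lambda\Delta}\exp(-re^s|y|)\,\rmd s$. Let $k(y)$ be this intensity multiplied by $e^{ry}$. Then $k(y)\le C/|y|$, $k$ decays exponentially at $-\infty$, and
\begin{align*}
cy^{-2}\le k(y)\le Cy^{-2},\quad y\ge1.
\end{align*}
So $\EE[e^{rY}]<\infty$ by \cite[Theorem 25.17]{Sa99}. Replace $Y$ by its tilt by $e^{ry}$, which is the sum of the points of a Poisson process with intensity $k$.

For $z\ge2$, we have $g(z-1)\ge\varphi(z-1)\PP(0\le\eps Y\le1)$, which gives the first bound. Since $s\mapsto1\wedge s$ is subadditive,
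\begin{align*}
\PP(Y>y)\le\int_0^\infty\Big(1\wedge\frac sy\Big)k(s)\,\rmd s\le\frac{C\log y}y,\quad y\ge2.
\end{align*}
Also, $\varphi(z-\eps Y)\le e\varphi(z)$ when $Y\le1/(\eps z)$. So $g(z)\le e\eps+C\eps z\log(1/\eps)\le C\eps z^3$. Lastly, consider the event that exactly one point exceeds $1$, that it lies within $1/(2\eps)$ of $(z+1)/\eps$, and that the other points sum to at most $1/(2\eps)$ in absolute value. It has probability at least $c\eps z^{-2}$, and on it $\varphi(z+1-\eps Y)\ge\varphi(1)$. This gives the third bound.
\end{proof}

\subsection{Proofs for Section~\ref{compsec}}

\begin{proof}[Proof of Theorem~\ref{algthm}]
Write $\poly$ for a positive quantity bounded by a fixed polynomial in $B$. By \eqref{normalform}, the required density is $p:=\int Q_t\,\pi(\rmd t)$, where
\begin{align*}
Q_t:=Q(tR,\bfx-t\bfnu)=\EE\big[\varphi_{tR+\diag(S_k)}\big((x_k-(t+S_k)\nu_k)_{k\le n}\big)\big].
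\end{align*}

We first reduce to polynomially many values of $t$. Apply \eqref{sandwich} with $\kappa=B$ and $\Gamma=\diag(t+S_k)$. As $\varphi_{Bs}(x_k-s\nu_k)\le e^{|x_k\nu_k|}/|x_k|$ for all $s>0$, we get $Q_t\le e^{\poly}$ for all $t>0$. Restricting each $S_k$ to $[1,2]$ gives $Q_t\ge e^{-\poly}$ for $t\le\poly$, and hence $p\ge e^{-\poly}$. Moreover, $\PP(T<t)\le2t^{1/B}$ for $t\le1$, and $\PP(T>t)\le2^Be^{-t/2}$. So for some $P=\poly$, the range $t\notin[e^{-P},P]$ contributes at most $\eps p/10$.

For $t\in[e^{-P},P]$, we have $-\log Q_t-\frac12\log\det(2\pi tR)\le\poly$ and $\|t\bfnu\|^2_{(tR)^{-1}}\le\poly$. By Lemma~\ref{stablem}, there is a geometric grid on this interval, with ratio $1+1/\poly$, such that $\log Q_t$ varies by at most $\eps/10$ on each cell. The grid has polynomially many points, and the $\pi$-masses of the cells are needed only to absolute error $e^{-\poly}$. It is therefore enough to approximate $Q_t$ at each grid point, with relative error $\eps/10$ and a small enough inverse polynomial probability of failure.

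Fix such a $t$. Let $s$ be the smallest eigenvalue of $R$, $A:=(R-sI_n)^{1/2}$, and let $f^{(k)}$ be the density of $Y_k+\sqrt{ts}\,N$. The decomposition of \cite{BB19} gives $Q_t=\int_{\RR^n}e^{H(\bfy)}\,\rmd\bfy$, where
\begin{align*}
H(\bfy):=\log\varphi_{I_n}(\bfy)+\sum_{k=1}^n\log f^{(k)}\big(x_k-t\nu_k-\sqrt t\,(\bfy A)_k\big).
\end{align*}
Put $\bar D:=\max_kD_{\beta_k\Delta}$. By Theorem~\ref{vgthm}, $(\log f^{(k)})''\le\bar D/(ts)$, so the Hessian of $H$ is at most
\begin{align*}
\frac{\bar D}sA^2-I_n\le\big(\bar D(\cond(R)-1)-1\big)I_n\le0.
\end{align*}
Thus $H$ is concave. Since $e^H\le(2\pi ts)^{-n/2}\varphi_{I_n}$ and $Q_t\ge e^{-\poly}$, the integral can be restricted to a cube $[-l,l]^n$, with $l=\poly$, at a relative cost of at most $\eps/100$. Restricting $S_k$ to $[1,2]$ again shows that $|H|\le\poly$ on $[-2l,2l]^n$. By concavity, $H$ is $\poly$-Lipschitz on $[-l,l]^n$.

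To apply Lemma~\ref{aklem}, it remains to evaluate $H$. Write $f^{(k)}(x)=\EE[\varphi_{ts+S_k}(x-\nu_kS_k)]$ as an integral in $w=\log S_k$. For $|x|\le\poly$, the integrand is analytic in the strip $|\operatorname{Im}w|<\pi/4$, and bounded there by $e^{\poly-|w|/B}$. So the truncated trapezoidal rule gives $j$ digits in time polynomial in $j$ and $B$. Standard methods do the same for $s$, $A$ and the gamma distribution function. Lemma~\ref{aklem} now completes the proof.
\end{proof}

For the reductions, take an instance $(G_1,l)$ of Lemma~\ref{cutlem} with $d$ large. Let $G_2$ consist of $l$ edges of a bipartite cubic graph on $d$ vertices, so that $\val(G_2)=l$. Then
\begin{align}\label{gap}
|\val(G_1)-\val(G_2)|\ge\gamma_0d,
\end{align}
and it is NP-hard to determine the sign of this difference.

\begin{proof}[Proof of Proposition~\ref{genprop}]
Choose a rational $\tau\in(0,\kappa-1)$ with $\tau D(t)>1$, and use Lemma~\ref{gadgetlem} (i) with $t_*=t$ to obtain $x_*$ with $\bar w:=w^2/(2t)>0$. Apply Part (ii) with $\gamma:=\bar w\gamma_0/4$, and take a rational $x$ within $\delta$ of $x_*$. With $n=N$ and $\bfx=(x,\dots,x)$,
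\begin{align*}
\bigg|\log\frac{Q(tR_{G_1},\bfx)}{Q(tR_{G_2},\bfx)}-\eps N\bar w\,\frac{\val(G_1)-\val(G_2)}d\bigg|\le\frac{\eps N\bar w\gamma_0}2.
\end{align*}
By \eqref{gap}, the result holds with $c=\eps\bar w\gamma_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hardthm}]
By Theorems~\ref{vgthm} and \ref{outhm}, there is $t_*>0$ with $(\kappa-1)D(t_*)>1$. Choose $\tau,x_*,\bar w,\gamma,\eps,M,\delta$ as in the preceding proof, with $t=t_*$. Take a compact interval $\III\subseteq[x_*-\delta,x_*+\delta]\setminus\{0\}$ with nonempty interior. Let $(x_k)$ be the periodic sequence in Lemma~\ref{pinlem} (i), and $\mathcal X$ its set of values. Let $K$ be an integer which is at least the period and large enough for Lemma~\ref{pinlem} (ii). None of these choices depends on the graphs.

Put $n:=KN$ and $\bfx:=(x_1,\dots,x_n)$, and choose a set $\KKK$ of $N$ indices $k\le n$ with $x_k\in\III$. For $i=1,2$, let $R_i$ equal $R_{G_i}$ on $\KKK\times\KKK$ and agree with $I_n$ elsewhere. As $1$ lies between the extreme eigenvalues of $R_{G_i}$, we have $R_i\in\RRR_n(\kappa)$. By Lemma~\ref{pinlem} (ii), $p_{R_1}(\bfx)$ and $p_{R_2}(\bfx)$ lie between one and two times the integrals of $Q(tR_{G_1},(x_k)_{k\in\KKK})$ and $Q(tR_{G_2},(x_k)_{k\in\KKK})$ against the same measure on $|t-t_*|<\delta$. Lemma~\ref{gadgetlem} (ii) holds throughout that interval, so
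\begin{align}\label{ratio}
\bigg|\log\frac{p_{R_1}(\bfx)}{p_{R_2}(\bfx)}-\frac{\eps Nw^2}{2t_*}\,\frac{\val(G_1)-\val(G_2)}d\bigg|\le2\gamma\eps N+\log2.
\end{align}
For large $d$, \eqref{gap} shows that the log-likelihood ratio has the sign of $\val(G_1)-\val(G_2)$ and absolute value at least $cn$, where $c:=\eps\bar w\gamma_0/(4K)$. The instance $(\bfx,R_1,R_2)$ is computable in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{datathm}]
By Theorems~\ref{vgthm} and \ref{outhm}, the set of $t>0$ with $(\kappa-1)D(t)>1$ contains an open interval. Since $T$ has full support, $\rho>0$. With probability $1-(1-\rho)^m$, this set contains $T_{j_0}$ for some $j_0\in\{1,\dots,m\}$. Condition on values of the $T_j$ for which this happens, and let $\mathcal J:=\{j:T_j>0\}$. For the two LDOUPs, $\mathcal J$ contains $0$.

An index $j\notin\mathcal J$ can occur only for the WVAG-OU process. In that case $x_{jk}=Y_{jk}$, so almost surely $\bfx_j$ has a zero component for all large $n$. By Section~\ref{liksec}, its factor in $L_n(R)$ does not depend on $R$.

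The vectors $(x_{jk})_{j\in\mathcal J}$, $k\in\NN$, are conditionally iid. Their components are independent, and the $j$th has the positive density $f_{T_j}$ formed from the idiosyncratic term of the $j$th residual. So almost surely, each sequence $(x_{jk})_k$ locates $T_j$ within every $\delta\in(0,T_j)$, and these vectors visit every box with nonempty interior with positive asymptotic frequency. Fix data with these properties.

Choose a rational $\tau\in(0,\kappa-1)$ with $\tau D(T_{j_0})>1$. For each $j\in\mathcal J$, apply Lemma~\ref{gadgetlem} with $t_*=T_j$ and a point $x_j^*$, giving a diameter $w_j\ge0$. Choose $x_{j_0}^*$ so that $w_{j_0}>0$, and the other points arbitrarily. Put
\begin{align*}
\bar w:=\sum_{j\in\mathcal J}\frac{w_j^2}{2T_j}>0,\qquad\gamma:=\frac{\bar w\gamma_0}{4(m+1)},
\end{align*}
and take $\eps,M,\delta$ which serve for all $j\in\mathcal J$. Let $\III_j\subseteq[x_j^*-\delta,x_j^*+\delta]\setminus\{0\}$ be compact intervals with nonempty interior. For a large integer $K$ and $n=KN$, Lemma~\ref{pinlem} (ii) applies to every $j\in\mathcal J$, and there is a set $\KKK$ of $N$ indices $k\le n$ such that $x_{jk}\in\III_j$ for all $j\in\mathcal J$. Define $R_1,R_2$ from $\KKK$ as before. Summing \eqref{ratio} over $j\in\mathcal J$ gives, for large $d$,
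\begin{align*}
\bigg|\log\frac{L_n(R_1)}{L_n(R_2)}-\eps N\bar w\,\frac{\val(G_1)-\val(G_2)}d\bigg|\le\frac{\eps N\bar w\gamma_0}2+(m+1)\log2.
\end{align*}
So with $c:=\eps\bar w\gamma_0/(4K)$, the $(\kappa,c)$-comparison problem determines the sign in \eqref{gap}. The map from the graphs to $(R_1,R_2)$ uses the data only through the constants $\tau,\eps,M,K$ and one set $\KKK$ for each $d$. This is advice of polynomial length. Polynomial-size circuits for the comparison problem would therefore give $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{proof}

\appendix
\section{Results Used from the Literature}\label{append}

The first result is the integration of log-concave functions, due to Applegate and Kannan \cite{AK91}. See \cite{LV06} for faster algorithms.

\begin{lemma}\label{aklem}
Let $H$ be concave and $l$-Lipschitz on a cube in $\RR^n$ of side at most $l$, and let $\eps,\delta\in(0,1)$. A randomised algorithm computes the integral of $e^H$ over the cube with relative error at most $\eps$, with probability at least $1-\delta$. Its running time, its number of evaluations of $H$ and the number of digits required in each are polynomial in $n$, $l$, $\sup|H|$, $1/\eps$ and $\log(1/\delta)$.
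\end{lemma}

The second is the gap version of the hardness of the maximum cut problem on cubic graphs, due to Alimonti and Kann \cite{AK00} and Berman and Karpinski \cite{BK99}, written in terms of $\val$.

\begin{lemma}\label{cutlem}
There is $\gamma_0>0$ such that it is NP-hard, given a cubic graph $G$ on $d$ vertices and an integer $0\le l\le3d/2$, to distinguish $\val(G)\ge l+\gamma_0d$ from $\val(G)\le l-\gamma_0d$.
\end{lemma}

The third is the variation diminishing property of the Gaussian kernel (see \cite[Chapter 5]{Ka68}).

\begin{lemma}\label{vdlem}
If an integrable function $g$ on $\RR$ has at most $j$ sign changes, ignoring zeros, then so does $g*\varphi$.
\end{lemma}

\begin{thebibliography}{99}

\bibitem{AK00} P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. {\em Theoret. Comput. Sci.}, 237:123--134, 2000.

\bibitem{AK91} D.~Applegate and R.~Kannan. Sampling and integration of near log-concave functions. In {\em Proc. 23rd ACM Symposium on Theory of Computing}, pages 156--163, 1991.

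\bibitem{BB19} R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. {\em J. Funct. Anal.}, 276:2582--2588, 2019.

\bibitem{BK99} P.~Berman and M.~Karpinski. On some tighter inapproximability results. In {\em Proc. 26th International Colloquium on Automata, Languages and Programming}, pages 200--209, 1999.

\bibitem{BH24} J.~Bruna and J.~Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745, 2024.

\bibitem{BLM19b} B.~Buchmann, K.~W. Lu, and D.~B. Madan. Calibration for weak variance-alpha-gamma processes. {\em Methodol. Comput. Appl. Probab.}, 21:1151--1164, 2019.

\bibitem{BLM19} B.~Buchmann, K.~W. Lu, and D.~B. Madan. Weak subordination of multivariate L\'evy processes and variance generalised gamma convolutions. {\em Bernoulli}, 25:742--770, 2019.

\bibitem{GKK24} A.~Galanis, A.~Kalavasis, and A.~V. Kandiros. On sampling from Ising models with spectral constraints. arXiv:2407.07645, 2024.

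\bibitem{GSV26} A.~Galanis, D.~\v{S}tefankovi\v{c}, and E.~Vigoda. Critical window for approximate counting in dense Ising models. arXiv:2603.21406, 2026.

\bibitem{Ka68} S.~Karlin. {\em Total Positivity, Volume I}. Stanford University Press, 1968.

\bibitem{Ku24} D.~Kunisky. Optimality of Glauber dynamics for general-purpose Ising model sampling and free energy approximation. In {\em Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2024.

\bibitem{LL25} T.~Leung and K.~W. Lu. Pricing energy spread options with variance gamma-driven Ornstein-Uhlenbeck dynamics. arXiv:2507.11480, 2025.

\bibitem{LV06} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In {\em Proc. 47th IEEE Symposium on Foundations of Computer Science}, pages 57--68, 2006.

\bibitem{Lu22} K.~W. Lu. Calibration for multivariate L\'evy-driven Ornstein-Uhlenbeck processes with applications to weak subordination. {\em Stat. Inference Stoch. Process.}, 25:365--396, 2022. arXiv:2011.14542.

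\bibitem{MS18} M.~Michaelsen and A.~Szimayer. Marginal consistent dependence modelling using weak subordination for Brownian motions. {\em Quant. Finance}, 18:1909--1925, 2018.

\bibitem{MW24} A.~Montanari and Y.~Wu. Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550, 2024.

\bibitem{Sa99} K.~Sato. {\em L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{Se08} P.~Semeraro. A multivariate variance gamma model for financial applications. {\em Int. J. Theor. Appl. Finance}, 11:1--18, 2008.

\bibitem{SS12} A.~Sly and N.~Sun. The computational hardness of counting in two-spin models on $d$-regular graphs. In {\em Proc. 53rd IEEE Symposium on Foundations of Computer Science}, pages 361--369, 2012.

\bibitem{VST09} L.~Valdivieso, W.~Schoutens, and F.~Tuerlinckx. Maximum likelihood estimation in processes of Ornstein-Uhlenbeck type. {\em Stat. Inference Stoch. Process.}, 12:1--19, 2009.

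\bibitem{Vu26} T.-D. Vuong. A computational phase diagram for the transverse field Ising model. arXiv:2610.02079, 2026.

\bibitem{Wa49} A.~Wald. Note on the consistency of the maximum likelihood estimate. {\em Ann. Math. Statist.}, 20:595--601, 1949.

\end{thebibliography}

\end{document}
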